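# Subdifferential of the Supremum via Affine Minorants: A Short Proof of the Compactification Formula

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Hantoute and López described the subdifferential of the supremum of an arbitrary family of extended real-valued convex functions on a separated locally convex space by means of the Stone–Čech compactification of the index set. We give a short, self-contained proof of their formula. It rests on a finite-dimensional separation argument applied to the affine minorants of the data functions, and it uses no earlier rule of subdifferential calculus. The index set may carry any topology, and the functions need not be proper or lower semi-continuous.

**Keywords** Supremum of convex functions · Subdifferentials · Affine minorants · Stone–Čech compactification

**Mathematics Subject Classification (2010)** 46N10 · 52A41 · 90C25

## 1 Introduction

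Let $f:=\sup_{t\in T}f_t$, where $T$ is a nonempty set and the $f_t:X\to\mathbb R\cup\{\pm\infty\}$ are convex functions on a separated locally convex space $X$. Recovering $\partial f(x)$ from the data $f_t$ is a classical problem of convex analysis, closely tied to optimality conditions for programs with infinitely many constraints. Early answers are due to Valadier [16], Brøndsted [1], and Ioffe and Tikhomirov [12]. Formulas for general families, in terms of $\varepsilon$-subdifferentials, appear in [10, 11] and have recently been developed further in [2]. The monograph [8] is devoted to the subject.

Correa, Hantoute and López [6, Theorem 1] obtained a formula with exact subdifferentials and with no closure on the convex hull. For a completely regular $T$ and $x\in\operatorname{dom}f$, it reads

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{\gamma\in\widehat T(x)}\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\}.\tag{1}$$

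Here $L$ runs over the finite-dimensional subspaces containing $x$. The $f_\gamma$ are upper limits of the data functions, indexed by the Stone–Čech compactification $\widehat T$, and $\widehat T(x)$ is the set of indices active at $x$.

The proof in [6] is a reduction to the theory of compactly indexed families. Diagonal nets are used to show that the extended $\varepsilon$-active sets are compact and that $f_\gamma$ is upper semi-continuous in $\gamma$. A formula with a closed convex hull is then taken from [4, Proposition 2], and the closure is removed by a limiting argument and Rockafellar's sum rule. The compactly indexed theory is itself substantial: in [5] it is derived from the formulas of [3], which involve subgradients at nearby points. The later proof in [7, Theorem 4] allows any topology on $T$ and relies on the same reduction. These two proofs of (1) are the ones with which we compare ours.

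We prove (1) directly, for any topology on $T$. The main idea is to work with all the affine minorants of the $f_t$ on $L\cap\operatorname{dom}f$, without reference to $x$. After normalization, these minorants and their limits lie in a compact subset of a Euclidean space, to which we apply the separation theorem. Evaluation at $x$ then forces the minorants selected by this argument to be exact there. Compactness of $\widehat T$ is needed only at the end, to take a cluster point of a sequence.

The proof uses no previous formula for the subdifferential of a supremum, not even for two functions. It also needs no sum rule, minimax theorem, conjugation or $\varepsilon$-subdifferential. The convexity of the $f_\gamma$, their semi-continuity in $\gamma$ and the compactness of the active sets play no role.

The ingredients have precedents. Replacing convex functions by their affine minorants is the usual linearization of semi-infinite programming. It was applied to suprema by Hantoute and López [10], and by Pérez-Aros [13], who works with the epigraphs of the conjugates and their asymptotic cones. Our normalization is a form of the cosmic closure of Rockafellar and Wets [15, Chapter 3]. The separation step follows the pattern of the Gordan and Farkas theorems for compact systems of linear inequalities (see [9] and [14, Section 17]). The absorption of a normal vector into the subgradients also occurs in the proof of [5, Theorem 1]. Our contribution is to combine these devices into a direct proof of (1).

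Section 2 fixes the notation and lists the textbook facts that we use. Section 3 contains the separation argument, and Section 4 deduces (1). Section 5, which is not part of the proof, shows that the compactly indexed formula and the Fritz–John condition of [6] follow from the same argument.

## 2 Notation

Throughout, $X$ is a real separated locally convex space with topological dual $X^*$. We write $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$ and agree that $(-\infty)+(+\infty)=+\infty$. The symbols $\operatorname{co}$, $\operatorname{aff}$, $\operatorname{cl}$ and $\operatorname{int}$ stand for convex hull, affine hull, closure and interior. The indicator $\mathrm I_D$ equals $0$ on $D$ and $+\infty$ elsewhere. By $\mathcal F(x)$ we denote the family of finite-dimensional linear subspaces of $X$ that contain $x$.

A function $g:X\to\overline{\mathbb R}$ is convex if its epigraph is convex, and $\operatorname{dom}g:=\{y:g(y)<+\infty\}$. For any function $g$ we put

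$$\partial g(x):=\{x^*\in X^*: g(x)+\langle x^*,y-x\rangle\le g(y)\text{ for all }y\in X\}$$

if $g(x)\in\mathbb R$, and $\partial g(x):=\emptyset$ otherwise.

By the Hahn–Banach theorem, a linear form on a finite-dimensional subspace of $X$ extends to an element of $X^*$. We also use three standard consequences of separation in Euclidean spaces.

**(F1)** If $Q\subset\mathbb R^d$ is nonempty and compact and $0\notin\operatorname{co}Q$, then there are $v\in\mathbb R^d$ and $\delta>0$ with $\langle q,v\rangle\le-\delta$ for all $q\in Q$ [14, Theorem 17.2 and Corollary 11.4.2].

**(F2)** If $D\subset\mathbb R^n$ is convex and $\operatorname{aff}D=\mathbb R^n$, then $\operatorname{int}D\neq\emptyset$. Moreover, for each $z\notin\operatorname{int}D$ there is $u\ne0$ with $\langle u,y-z\rangle\le0$ for all $y\in D$ [14, Theorems 6.2 and 11.3].

**(F3)** If a convex function $g:\mathbb R^n\to\overline{\mathbb R}$ is finite at a point $z\in\operatorname{int}(\operatorname{dom}g)$, then $\partial g(z)\neq\emptyset$ [14, Theorems 7.2 and 23.4].

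## 3 A Preliminary Result

From now on, $f_t:X\to\overline{\mathbb R}$, $t\in T\neq\emptyset$, are convex functions and $f:=\sup_{t\in T}f_t$.

Let $D\subset\operatorname{dom}f$ be a nonempty convex set of finite dimension. The real affine functions on $\operatorname{aff}D$ form a finite-dimensional vector space, in which convergence implies pointwise convergence. In this space we consider the set

$$A:=\{a:\ \text{there is }t\in T\text{ such that }a\le f_t\text{ on }D\}.$$

Every $a\in\operatorname{cl}A$ satisfies $a\le f$ on $D$.

**Proposition 1** *Let $D$ and $A$ be as above, and let $h$ be an affine function with $h\le f$ on $D$. Then there are $a_1,\dots,a_m\in\operatorname{cl}A$ and $\lambda_1,\dots,\lambda_m>0$, with $\sum_i\lambda_i=1$, such that*

$$h\le\sum_{i=1}^m\lambda_ia_i\quad\text{on }D.\tag{2}$$

*Proof* We identify $\operatorname{aff}D$ with $\mathbb R^n$ and, subtracting $h$ from all the functions, assume that $h=0$. The affine function $y\mapsto\langle u,y\rangle+\alpha$ is identified with $(u,\alpha)\in\mathbb R^{n+1}$ and given the Euclidean norm. Put

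$$S:=\{b\in\mathbb R^{n+1}:\|b\|=1,\ b\le0\text{ on }D\},\qquad Q:=S\cup\Big\{\frac a{1+\|a\|}:a\in\operatorname{cl}A\Big\}.$$

*The set $Q$ is compact.* Indeed, $S$ is compact. A sequence $(a_k)\subset\operatorname{cl}A$ has either a subsequence converging in $\operatorname{cl}A$, or a subsequence along which $\|a_k\|\to\infty$ and $a_k/(1+\|a_k\|)$ tends to a unit vector $b$. In the second case $b\in S$, because $a_k(y)\le f(y)<+\infty$ for each $y\in D$.

*We have $0\in\operatorname{co}Q$.* Otherwise, (F1) gives $(z,r)\in\mathbb R^n\times\mathbb R$ and $\delta>0$ such that $\langle u,z\rangle+\alpha r\le-\delta$ for all $(u,\alpha)\in Q$. The constant function $-1$ belongs to $S$, so $r>0$. After rescaling we may take $r=1$; that is,

$$q(z)\le-\delta\quad\text{for all }q\in Q.\tag{3}$$

In particular, no element of $S$ vanishes at $z$, and so $z\in\operatorname{int}D$ by (F2). As $0\le f(z)<+\infty$, there is $t\in T$ with $-\delta<f_t(z)<+\infty$. Applying (F3) to $f_t+\mathrm I_D$, whose domain is $D$, we find $a\in A$ with $a(z)=f_t(z)>-\delta$. But (3) gives $a(z)\le-\delta(1+\|a\|)\le-\delta$, a contradiction.

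Consequently, there is a relation

$$0=\sum_i\mu_ia_i+\sum_j\nu_jb_j,\qquad a_i\in\operatorname{cl}A,\quad b_j\in S,\quad\mu_i,\nu_j>0,$$

in which the sums are finite and not both empty. Each $b_j$ is negative on the nonempty set $\operatorname{int}D$, since an affine function with a local maximum equal to $0$ vanishes identically. Hence the first sum is not empty. It is nonnegative on $D$, and dividing it by $\sum_i\mu_i$ gives (2). □

## 4 The Compactification Formula

We recall the construction of [6]. Give $T$ any topology, and let $\mathcal C$ be the set of continuous functions from $T$ to $[0,1]$. Each $t\in T$ defines the point $\gamma_t:=(\varphi(t))_{\varphi\in\mathcal C}$ of the product space $[0,1]^{\mathcal C}$. The set

$$\widehat T:=\operatorname{cl}\{\gamma_t:t\in T\}$$

is compact by Tychonoff's theorem. For $\gamma\in\widehat T$ and $x,y\in X$, define

$$f_\gamma(y):=\sup\Big\{\limsup_jf_{t_j}(y):(t_j)_j\text{ is a net in }T\text{ with }\gamma_{t_j}\to\gamma\Big\},$$

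$$\widehat T(x):=\{\gamma\in\widehat T:f_\gamma(x)=f(x)\}.$$

Clearly $f_\gamma\le f$. The only other property that we need is that every sequence $(t_k)\subset T$ admits some $\gamma\in\widehat T$ with

$$\liminf_kf_{t_k}(y)\le f_\gamma(y)\quad\text{for all }y\in X.\tag{4}$$

To see this, let $\gamma$ be the limit of a convergent subnet of $(\gamma_{t_k})$. The lower limit of a sequence does not exceed the upper limit of any of its subnets, which gives (4).

**Theorem 1** ([6, Theorem 1]; [7, Theorem 4]) *Let $f_t:X\to\overline{\mathbb R}$, $t\in T$, be a nonempty family of convex functions, where $T$ carries an arbitrary topology, and let $f=\sup_{t\in T}f_t$. Then, for every $x\in\operatorname{dom}f$,*

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{\gamma\in\widehat T(x)}\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\}.$$

*Proof* If $f(x)=-\infty$, then $f_\gamma(x)=-\infty$ for all $\gamma$, and both sides are empty. So let $f(x)\in\mathbb R$.

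To prove "$\supset$", fix $y\in\operatorname{dom}f$ and take $L:=\operatorname{span}\{x,y\}$. If $\gamma\in\widehat T(x)$ and $x^*\in\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)$, then

$$f(x)+\langle x^*,y-x\rangle\le f_\gamma(y)\le f(y).$$

The inequality between the outer terms is preserved under convex combinations of such $x^*$. It therefore holds for every element of the right-hand side. Since $y\in\operatorname{dom}f$ is arbitrary, these elements belong to $\partial f(x)$.

To prove "$\subset$", fix $x^*\in\partial f(x)$ and $L\in\mathcal F(x)$. Let $a_i$ and $\lambda_i$ be given by Proposition 1 for

$$D:=L\cap\operatorname{dom}f,\qquad h:=f(x)+\langle x^*,\cdot-x\rangle.$$

Since $a_i(x)\le f(x)=h(x)$ and $\lambda_i>0$, inequality (2) forces $a_i(x)=f(x)$ for every $i$. By the Hahn–Banach theorem, we can thus write $a_i=f(x)+\langle u_i^*,\cdot-x\rangle$ on $D$, with $u_i^*\in X^*$. Set

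$$w^*:=x^*-\sum_i\lambda_iu_i^*,\qquad x_i^*:=u_i^*+w^*.$$

Then $x^*=\sum_i\lambda_ix_i^*$, and (2) says that $\langle w^*,y-x\rangle\le0$ for all $y\in D$.

As $a_i\in\operatorname{cl}A$, there is a sequence $(t_{i,k})_k\subset T$ such that $a_i$ is the limit of affine minorants on $D$ of the functions $f_{t_{i,k}}$. Hence

$$f(x)+\langle x_i^*,y-x\rangle\le a_i(y)\le\liminf_kf_{t_{i,k}}(y)\quad\text{for all }y\in D.\tag{5}$$

By (4), there is $\gamma_i\in\widehat T$ such that

$$f(x)+\langle x_i^*,y-x\rangle\le f_{\gamma_i}(y)\quad\text{for all }y\in D.$$

Taking $y=x$ and using $f_{\gamma_i}\le f$, we see that $\gamma_i\in\widehat T(x)$. The same inequality then means that $x_i^*\in\partial(f_{\gamma_i}+\mathrm I_D)(x)$. So $x^*=\sum_i\lambda_ix_i^*$ lies in the convex hull associated with $L$. □

**Example 1** The closure of $A$ cannot be omitted from Proposition 1. Let $X=D=\mathbb R$, let $T=\{1,2,\dots\}$ be discrete, and put $f_k(y):=(-1)^ky-1/k$, so that $f(y)=|y|$. The set $A$ consists of the functions $\pm y+\alpha$ with $\alpha<0$, and no convex combination of them majorizes $h=0$. Its closure contains $y$ and $-y$, whose average is $h$. These two limits are the functions $f_\gamma$ at cluster points of the even and of the odd indices, respectively. They yield $\partial f(0)=[-1,1]$, although no $f_k$ is active at $0$.

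## 5 Applications to Compact Index Sets and Optimality Conditions

Up to and including (5), the proof of "$\subset$" makes no use of $\widehat T$. Other families can therefore take the place of the $f_\gamma$.

**Corollary 1** *Let $f(x)\in\mathbb R$, and let $\Psi$ be a family of functions $\psi:X\to\overline{\mathbb R}$ with $\psi\le f$. Suppose that, for every sequence $(t_k)\subset T$ with $f_{t_k}(x)\to f(x)$, some $\psi\in\Psi$ satisfies $\liminf_kf_{t_k}\le\psi$ on $\operatorname{dom}f$. Then*

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{\psi\in\Psi,\ \psi(x)=f(x)}\partial(\psi+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\}.$$

*Proof* Taking $y=x$ in (5) shows that $f_{t_{i,k}}(x)\to f(x)$. The hypothesis can thus replace (4) in the proof of Theorem 1, and the rest of that proof uses only $\psi\le f$. □

**Remark 1** Let $f(x)\in\mathbb R$. Suppose that $K:=\{t\in T:f_t(x)\ge f(x)-\varepsilon_0\}$ is compact for some $\varepsilon_0>0$, and that $t\mapsto f_t(y)$ is upper semi-continuous on $K$ for every $y\in\operatorname{dom}f$. A sequence with $f_{t_k}(x)\to f(x)$ eventually lies in $K$. It then has a cluster point $t\in K$, and $\liminf_kf_{t_k}\le f_t$ on $\operatorname{dom}f$. Corollary 1 therefore applies with $\Psi=\{f_t:t\in T\}$. This recovers [6, Proposition 1], the compactly indexed formula from which (1) was originally deduced.

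We finish with the Fritz–John condition of [6, Theorem 3(a)].

**Corollary 2** *Let $f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $t\in T\cup\{0\}$, be convex, where $0\notin T$, and let $f=\sup_{t\in T}f_t$. If $\bar x\in\operatorname{dom}f_0$ minimizes $f_0$ subject to $f_t\le0$ for all $t\in T$, then*

$$0\in\operatorname{co}\Big\{\partial(f_0+\mathrm I_{\operatorname{dom}f})(\bar x)\cup\bigcup_{\gamma\in\widehat T,\ f_\gamma(\bar x)=0}\partial(f_\gamma+\mathrm I_{\operatorname{dom}f_0\cap\operatorname{dom}f})(\bar x)\Big\}.$$

*Proof* Add $f_0-f_0(\bar x)$ to the family $\{f_t:t\in T\}$. The new supremum has domain $\operatorname{dom}f_0\cap\operatorname{dom}f$, is nonnegative, and vanishes at $\bar x$. Hence $0$ is one of its subgradients at $\bar x$. Every sequence in $T\cup\{0\}$ has a subsequence that is constantly $0$ or lies in $T$. By (4), Corollary 1 applies to the new family with $\Psi:=\{f_0-f_0(\bar x)\}\cup\{f_\gamma:\gamma\in\widehat T\}$. Taking $L=\mathbb R^n$ gives the conclusion. □
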